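# Information Paths from Minimal Informative Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Venkatesh, Dutta and Grover defined the flow of information about a message on the edges of a computational system. Their main theorem says that any node whose output depends on the message is joined to an input node by an unbroken path of edges carrying flow. We give a short proof of this theorem in full generality. Among edges whose transmissions jointly depend on the message, take a *minimal* subset that still does. One application of the chain rule shows that all of its edges carry flow, and repeating the choice backward in time produces the path. No cuts or auxiliary lemmas are needed. We also show that, within a natural class of definitions of flow, the edges this argument can select are exactly those that must be counted if paths are to be guaranteed.

## 1 Introduction

### 1.1 Motivation

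Suppose that a subject is shown one of two pictures, and that a moment later the activity of some brain area depends on which picture it was. The experimenter would like to say by what route the information arrived. A definition of information flow can serve this purpose only if the connections it singles out always contain a complete route.

Venkatesh, Dutta and Grover [1] proposed such a definition, called *$M$-information flow*, where $M$ is the message of interest. Their information path theorem [1, Thm. 7] supplies the guarantee. The difficulty in proving it is that several transmissions may reveal $M$ together while each is independent of $M$. Tracing the message backward one edge at a time can therefore lead to a dead end.

### 1.2 Goal and Approach

Our goal is a direct proof of this theorem from the definitions. We trace the message backward one *set* of edges at a time, alternating between two moves:

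1. *Shrink* the current set until no further edge can be removed without losing dependence on $M$. Every remaining edge then carries flow.
2. *Step back* to the edges entering the nodes from which the remaining edges leave. Their transmissions again depend on $M$.

Since every edge that survives the first move carries flow, a path arriving at the start of *any* of them can be continued. We never have to decide in advance which edge to follow.

### 1.3 Related Work

The model, the definition of flow and the path theorem are due to [1], which contains the only earlier proof known to us. Later papers consider other definitions of flow [2] and apply the original one to artificial neural networks [3].

The proof in [1] is by contraposition. It turns the absence of a path into a cut whose edges carry no flow, and then shows by induction over time that the transmissions of each node beyond the cut are independent of $M$. We keep two of its ingredients: induction over time, and the fact that nodes cannot create dependence on $M$ from inputs that are jointly independent of it. Minimality makes the following parts unnecessary:

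1. cuts, zero-information cuts, and the lemma relating them to paths [1, Defs. 10–11, Lemma 8];
2. flow on a set of edges, and the proposition reducing it to flow on single edges [1, Def. 5, Prop. 1];
3. the case distinction on when the far side of the cut begins, and the separate treatment of edges that cross the cut and edges that lie beyond it.

Minimal sets of variables are a familiar tool. The closest use we know is by Bohm et al. [4], from whom we borrow the term "informative set". They draw flow diagrams using irreducible sets of nodes that predict another node's next state. The flow condition of [1] is also a counterpart, for edges, of the (strong or weak) relevance of a feature in the sense of John, Kohavi and Pfleger [5]. Our contribution is the use of minimal sets to prove the path theorem, together with the converse in Proposition 3.

### 1.4 Outline of the Paper

Sections 2 and 3 recall the model and the definition of flow. The entire proof is in Section 4.1. The rest of Section 4 draws consequences from it, and Section 5 discusses the assumptions used.

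## 2 The Computational System

We use the model of [1, Sec. 2].

**Definition 1 (Time-unrolled graph).** Let $\mathcal V_0,\dots,\mathcal V_{T+1}$ be disjoint copies of a finite set of nodes, with $A_t$ denoting the copy of $A$ in $\mathcal V_t$. For $0\le t\le T$, the edges at time $t$ are $\mathcal E_t=\mathcal V_t\times\mathcal V_{t+1}$. The layer $\mathcal V_{T+1}$ serves only to receive the last edges. We write $\mathcal P(\cdot)$ and $\mathcal Q(\cdot)$ for the edges entering and leaving a node or a set of nodes.

**Definition 2 (Computational system).** A computational system is a time-unrolled graph with a random *message* $M$, a random *transmission* $X(E)$ on each edge $E$, and independent *intrinsic* random variables $W(V)$ at the nodes $V$. Applied to a set, $X$ and $W$ denote the corresponding tuples. These variables obey the following rules.

*2a) Computation at a node.* For $1\le t\le T$, each node $A_t$ has a deterministic function $f_{A_t}$ with

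$$X(\mathcal Q(A_t))=f_{A_t}\bigl(X(\mathcal P(A_t)),W(A_t)\bigr).$$

The tuple $W(\mathcal V_t)$ is independent of the pair $\bigl(M,X(\mathcal E_{t-1})\bigr)$.

*2b) Input nodes.* The set of input nodes is

$$\mathcal V_{\rm ip}=\bigl\{A_0\in\mathcal V_0: I\bigl(M;X(\mathcal Q(A_0))\bigr)>0\bigr\}.$$

The transmissions of an input node $A_0$ are a function of $(M,W(A_0))$. Those of any other node $A_0\in\mathcal V_0$ are a function of $W(A_0)$ alone. The tuple $W(\mathcal V_0)$ is independent of $M$.

**Remarks**

1. The variables need not be discrete. As in [1], all mutual informations are assumed to be well defined. They may be infinite.
2. The empty tuple $X(\emptyset)$ is regarded as a constant.
3. Besides non-negativity, we use two standard facts [6]. The first is that $I(M;Y)=0$ exactly when $M$ and $Y$ are independent. The second is the chain rule, $I(M;Y,Z)=I(M;Y)+I(M;Z\mid Y)$.

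## 3 Defining Information Flow

### 3.1 Flow on Edges and Paths

The next two definitions are from [1, Defs. 4 and 9].

**Definition 3 ($M$-information flow).** An edge $E\in\mathcal E_t$ carries *$M$-information flow* if

$$I\bigl(M;X(E)\mid X(\mathcal E_t')\bigr)>0\quad\text{for some }\mathcal E_t'\subseteq\mathcal E_t\setminus\{E\}.$$

**Definition 4 ($M$-information path).** An *$M$-information path* is a directed path all of whose edges carry $M$-information flow.

We count a single node as a path with no edges. This matters only in the trivial case where the output node below is itself an input node.

### 3.2 From Single Edges to Informative Sets

The following example, from [1, Counterexample 1 and Sec. 4.2], shows why we work with sets.

**Counterexample 1.** Let $M$ and $Z=W(C_0)$ be independent fair bits. Node $A_0$ sends $M$ to $A_1$, and $C_0$ sends $Z$ to both $A_1$ and $C_1$. Next, $B_2$ receives $M\oplus Z$ from $A_1$ and $Z$ from $C_1$. It adds them modulo 2 and sends the result, $M$, to $B_3$. All other transmissions are zero.

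Try to walk backward from $B_2$. If we follow only edges whose transmissions individually depend on $M$, we cannot take a single step. If we follow edges that carry flow, we may step to $C_1$, and no edge entering $C_1$ carries flow. Such a node is called an *orphan* in [1]. $\square$

**Definition 5 (Informative set).** A set $\mathcal R\subseteq\mathcal E_t$ is *informative* if $I(M;X(\mathcal R))>0$. It is *minimal informative* if, in addition, none of its proper subsets is informative.

## 4 Properties of Information Flow

### 4.1 The Existence of Information Paths

**Property 1 (Existence of an information path).** Whenever a node $V_{\rm op}$ satisfies $I\bigl(M;X(\mathcal Q(V_{\rm op}))\bigr)>0$, some $M$-information path leads from an input node to $V_{\rm op}$.

**Theorem 1.** *Property 1 holds in every computational system. More generally, every informative set $\mathcal R\subseteq\mathcal E_t$ contains the last edge of an $M$-information path that starts at an input node.*

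*Proof.* The first assertion follows from the second by taking $\mathcal R=\mathcal Q(V_{\rm op})$ and deleting the last edge of the path. We prove the second by induction on $t$.

Since $\mathcal R$ is finite, we may pass to a subset and assume that $\mathcal R$ is minimal informative. For each $E\in\mathcal R$, the chain rule gives

$$0<I\bigl(M;X(\mathcal R)\bigr)=\underbrace{I\bigl(M;X(\mathcal R\setminus\{E\})\bigr)}_{=\,0\text{ by minimality}}+I\bigl(M;X(E)\mid X(\mathcal R\setminus\{E\})\bigr).\tag{1}$$

So *every* edge of $\mathcal R$ carries $M$-information flow. Let $\mathcal A\subseteq\mathcal V_t$ be the set of nodes from which these edges leave. It suffices to find an $M$-information path from an input node to some node of $\mathcal A$, since we can then append an edge of $\mathcal R$.

If $t=0$, then $\mathcal A$ itself contains an input node. Otherwise $X(\mathcal R)$ would be a function of $W(\mathcal V_0)$, and hence independent of $M$, by Definition 2b.

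If $t\ge1$, then $\mathcal P(\mathcal A)\subseteq\mathcal E_{t-1}$ is informative. Otherwise $M$, $X(\mathcal P(\mathcal A))$ and $W(\mathcal V_t)$ would be mutually independent, because the third is independent of the first two jointly (Definition 2a). Then $X(\mathcal R)$, being a function of the last two, would be independent of $M$. The induction hypothesis therefore gives an $M$-information path from an input node whose last edge lies in $\mathcal P(\mathcal A)$. This path ends in $\mathcal A$, as required. $\blacksquare$

In Counterexample 1, starting from $\mathcal Q(B_2)$, the proof selects the minimal sets

$$\{(B_2,B_3)\},\qquad\{(A_1,B_2),(C_1,B_2)\},\qquad\{(A_0,A_1)\}.$$

Reading them forward in time gives the path $A_0,A_1,B_2$. The orphan $C_1$ needs no special treatment.

### 4.2 The Broken Telephone Property

The other theorem of [1] says that flow cannot disappear from the whole system and later return [1, Thm. 3]. It follows at once from Theorem 1.

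**Corollary 2.** *If some edge at time $t'$ carries $M$-information flow, then so does some edge at each time $t<t'$.*

*Proof.* By the chain rule, the given edge and its conditioning set in Definition 3 together form an informative set. The path supplied by Theorem 1 has an edge at each of the times $0,\dots,t'$. $\blacksquare$

### 4.3 The Necessity of Minimal Sets

Call an edge *essential* if it belongs to a minimal informative set. The proof of Theorem 1 appends only essential edges, so **the path can always be chosen to consist of essential edges**.

By (1), every essential edge carries flow. The converse is false. In Counterexample 1, change the distribution of $Z$ to $\mathrm{Ber}(1/4)$. With $h$ denoting binary entropy,

$$I(M;M\oplus Z)=1-h(1/4)>0,\qquad I(M;Z\mid M\oplus Z)=h(1/4)>0.$$

Thus $(C_1,B_2)$ still carries flow, but the only minimal informative set at time 1 is $\{(A_1,B_2)\}$.

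One may ask whether still fewer edges would do. For definitions that examine only the joint distribution at one time, the answer is no.

**Definition 6 (Observational rule).** An *observational rule* takes the joint distribution of finite-valued variables $(M,Y_1,\dots,Y_n)$, with no $Y_i$ constant, and marks some of the $Y_i$. Its choice must not depend on the order in which the $Y_i$ are listed. In a computational system, the rule is applied at each time to $M$ and the non-constant transmissions of that time. Edges with constant transmissions are left unmarked.

Marking the edges that carry flow is one such rule, and marking the essential edges is another.

**Proposition 3.** *Consider systems whose message and transmissions are finite-valued. An observational rule satisfies Property 1 in all such systems, with marked edges in place of edges carrying flow, if and only if it always marks every essential edge.*

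The proof is in Appendix A.

## 5 Discussion

The definition of flow enters the proof of Theorem 1 only through (1). The rest is a statement about independent random variables. In particular, no information quantities are subtracted, so infinite values cause no difficulty. The proof also does not use independence among the intrinsic variables of a single time step.

The authors of [1, Sec. 7.5] ask which properties would single out one definition of flow. Proposition 3 gives one answer within the class of Definition 6: there is a unique smallest rule with the path property, and it marks the essential edges. It says nothing about definitions that consult the graph, several times at once, or interventions. Nor is the smallest rule necessarily the most useful. In the example of Section 4.3, it ignores a transmission that is needed to recover $M$ exactly.

## Appendix A: Proof of Proposition 3

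($\Leftarrow$) The path constructed in Theorem 1 consists of essential edges, all of which are marked.

($\Rightarrow$) Fix a joint distribution of $(M,Y_1,\dots,Y_n)$ as in Definition 6. Suppose that $(Y_1,\dots,Y_k)$ depends on $M$ while no proper subtuple of it does. Since the rule ignores order, it suffices to show that it marks $Y_1$.

We generalize Counterexample 1 so that the edge carrying $Y_1$ cannot be avoided. Put $Z=(Y_2,\dots,Y_k)$, a constant if $k=1$. By minimality, $Z$ is independent of $M$. Take nodes $A,B,C,D^{(1)},\dots,D^{(n)}$ with the following transmissions, all others being zero.

- *Time 0.* Node $A_0$ sends $M$ to $A_1$. Node $C_0$ generates $Z$ as its intrinsic variable and sends it to $A_1$ and $C_1$.
- *Time 1.* Node $A_1$ uses its intrinsic variable to sample $(Y_1,Y_{k+1},\dots,Y_n)$ from the prescribed conditional distribution given $(M,Z)$. Each $Y_i$ is sent to $D^{(i)}_2$, by $C_1$ if $2\le i\le k$ and by $A_1$ otherwise.
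- *Time 2.* For $1\le i\le k$, node $D^{(i)}_2$ forwards $Y_i$ to $B_3$.
- *Time 3.* Node $B_3$ sends $(Y_1,\dots,Y_k)$ to $B_4$.

This is a computational system whose only input node is $A_0$. Its non-constant transmissions at time 1 are exactly $Y_1,\dots,Y_n$, and they have the prescribed joint distribution with $M$.

The output of $B_3$ depends on $M$, so by assumption some path of marked edges leads from $A_0$ to $B_3$. Marked edges have non-constant transmissions, and the only path of such edges from $A_0$ to $B_3$ is

$$A_0,\ A_1,\ D^{(1)}_2,\ B_3.$$

Its edge at time 1 carries $Y_1$. Hence the rule marks $Y_1$. $\blacksquare$
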